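# How Much Augmentation Does Cancellation-Free Regret Need? Optimal Multiplier Updates for Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian methods for constrained Markov decision processes (CMDPs) alternate between unsafe and overly cautious policies, and their regret is small only because these errors cancel. Müller et al. (2023) removed the cancellations with an augmented Lagrangian whose penalty weight grows like $k^{5/2}$ in the episode index. We ask how large this weight must be when the multipliers are updated in the best possible way.

We consider all methods that play a minimizer of the augmented Lagrangian with weight at most $\eta$ and choose the next multiplier from the observed values. With violations measured in the Euclidean norm, and uniformly over the number of constraints, their minimax cancellation-free regret in $K$ episodes is $\tilde\Theta(\min\{K^{2/3},\eta^{-4/7}\})$. If cancellations are allowed, $O(\min\{K^{1/2},\eta^{-1/3}\})$ is attainable. The smallest weight that permits cancellation-free regret $\tilde O(\sqrt K)$ is therefore $K^{-7/8}$, up to logarithms. The upper bound extends to unknown CMDPs, without pre-training or access to a safe policy.

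## 1 Introduction

In a constrained Markov decision process (CMDP; Altman, 1999), an agent minimizes one expected cost while keeping several others below given thresholds. A common approach puts a multiplier on each constraint, plays the best policy for these multipliers, and then adjusts them according to the observed violations.

The resulting policies are typically good only on average. Their signed errors have a small sum, called the *weak* regret, while the sum of the positive parts, the *strong* regret, can grow linearly (Efroni et al., 2020). Müller et al. (2023) obtained strong regret $\tilde O(\sqrt K)$ by adding the quadratic penalty of the augmented Lagrangian method. Their algorithm OptAug-CMDP uses the weight $\eta_k=\Theta(k^{5/2})$ in episode $k$.

At that weight the multipliers are not needed. Even if they are frozen at zero, the minimizer on an exact model with horizon $H$ has no objective regret and violates the constraints by at most $\sqrt{2H/\eta_k}$, which is summable. At weight zero we recover the plain Lagrangian, whose minimizers can be deterministic policies with linear strong regret. We ask what happens between these extremes:

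*If the penalty weight is at most $\eta$, what is the least strong regret that any multiplier update can achieve?*

Showing only the dependence on $K$ and $\eta$, our contributions are the following.

- We give a multiplier update, LowAug, with strong regret $\tilde O(\min\{K^{2/3},\eta^{-4/7}\})$ (Theorem 1). The classical update can incur regret of order $\eta^{-1}$, and existing results on acceleration give $\eta^{-2/3}$.
- We prove a lower bound that matches this rate up to logarithms, for violations measured in the Euclidean norm (Theorem 2). Weak regret $O(\min\{K^{1/2},\eta^{-1/3}\})$ is attainable in the same model (Proposition 1), so forbidding cancellations has a polynomial price.
- For unknown CMDPs, we obtain strong regret $\tilde O(\sqrt K)$ with weight $K^{-7/8}$ in place of $K^{5/2}$ (Theorem 3).

### 1.1 Related Work

The closest work is Müller et al. (2023), whose policy update and statistical estimates we keep. Later strong regret bounds use regularized primal-dual updates (Müller et al., 2024; Zuo et al., 2026), policy optimization (Stradi et al., 2025), or a price search (Zhou, 2026). Lu et al. (2026) study last-iterate convergence of augmented Lagrangian methods for CMDPs. Stooke et al. (2020) treat the multiplier update as a controller to be designed, which is also our viewpoint. To our knowledge, no earlier work determines the best strong regret at a given penalty weight.

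The augmented Lagrangian method is gradient descent on a smoothed dual function (Rockafellar, 1976). Its violation in step $k$ is $O(1/(\eta k))$ (Güler, 1991); see Xu (2021) and Sujanani et al. (2026) for inexact versions. Optimal methods are known for making the *final* gradient small (Kim and Fessler, 2021). Strong regret, however, charges for the gradient at *every* query. The best bound we know for that purpose comes from the summability of $k^2$ times the squared gradient norms in Nesterov's method (Shi et al., 2022). We compare with it in Section 3.

We use several known ideas. Our first phase adapts recursive regularization (Allen-Zhu, 2018; Foster et al., 2019). The inner loop of the second phase is a form of the accelerated method of Nesterov (1983), analyzed with a potential similar to that of Lan and Zhou (2018). The lower bound starts from the resisting oracle of Nemirovski and Yudin (1983) and its smoothed version (Guzmán and Nemirovski, 2015). The new ingredients are a warm start under which the excess violations of successive inner loops telescope, and a hard instance that charges each query for the progress it makes.

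## 2 Background and Problem Formulation

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $[m]=\{1,\dots,m\}$. Inequalities, maxima and positive parts $[\cdot]_+$ of vectors are entrywise.

A CMDP has $S$ states, $A$ actions, horizon $H$, transitions $p$, an objective cost $c$, constraint costs $d_1,\dots,d_I$, and thresholds $\alpha\in[0,H]^I$. All costs lie in $[0,1]$. Let $V^\pi(l,p)$ be the expected total of a cost $l$ under a policy $\pi$, and set
$$v^\pi=V^\pi(c,p),\qquad g^\pi=\big(V^\pi(d_i,p)-\alpha_i\big)_{i\in[I]}.$$
The pairs $(v^\pi,g^\pi)$ form a polytope $\mathcal V$, the *value set*. We assume feasibility and write $v^*=\min\{v:(v,g)\in\mathcal V,\ g\le0\}$.

**Assumption 1.** Numbers $G,\Lambda>0$ are known such that $\|g\|\le G$ on $\mathcal V$, and some $\lambda^*\ge0$ with $\|\lambda^*\|\le\Lambda$ satisfies $v+\langle\lambda^*,g\rangle\ge v^*$ on $\mathcal V$.

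One can always take $G=H\sqrt I$. If some policy meets every constraint with slack $\gamma>0$, linear programming duality allows $\Lambda=H/\gamma$.

**Augmented Lagrangian methods:** In episode $k$, a *method of weight $\eta$* chooses $\lambda_k\in\mathbb R^I$ and $\eta_k\in(0,\eta]$. A planner returns some
$$\pi_k\in\arg\min_\pi\Big\{v^\pi+\frac1{2\eta_k}\big\|[\lambda_k+\eta_kg^\pi]_+\big\|^2\Big\}.\tag{1}$$
This policy is played, and the method observes $(v_k,g_k)=(v^{\pi_k},g^{\pi_k})$. Its choices may depend arbitrarily on $K,I,G,\Lambda,\eta$ and on earlier observations.

The class contains the classical update $\lambda_{k+1}=[\lambda_k+\eta_kg_k]_+$, as well as momentum and PID updates. As in OptAug-CMDP, every output of the planner is deployed. The planner uses the true model except in Theorem 3.

**Residuals:** Our algorithms take $\eta_k=\eta$. If the planner answers $\lambda$ with values $(v,g)$, we call
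$$r(\lambda)=\max\{g,-\lambda/\eta\}$$
the *residual*. Each evaluation of $r$ costs one episode. The following facts are standard, and we prove them in Appendix A.

**Lemma 1.** The residual does not depend on which minimizer is returned. It is $1/\eta$-Lipschitz, and $r=-\nabla F$ for a convex function $F\ge0$ with $F(\lambda^*)=0$. Moreover,
$$F(\lambda)=v^*-v-\langle\lambda,r(\lambda)\rangle-\tfrac\eta2\|r(\lambda)\|^2,\tag{2}$$
$$\|[g]_+\|\le\|r(\lambda)\|,\qquad v-v^*\le\|\lambda\|\,\|r(\lambda)\|.\tag{3}$$
If $\lambda\ge0$, then $\|r(\lambda)\|\le G$.

For $\sigma>0$, let $P_\sigma x$ minimize $F(y)+\|y-x\|^2/(2\sigma)$. This proximal point satisfies $P_\sigma x=x+\sigma r(P_\sigma x)$.

**Problem formulation:** The strong regrets are
$$\mathcal R(K;c)=\sum_{k=1}^K[v_k-v^*]_+,\qquad \mathcal R_2(K;d)=\sum_{k=1}^K\|[g_k]_+\|.$$
The second measures violations in the norm that (1) penalizes. It dominates the constraint regret $\mathcal R(K;d)=\max_i\sum_k[g_{k,i}]_+$ of Müller et al. (2023). We seek the best guarantees in terms of $K,G,\Lambda,\eta$ alone. They depend on the weight through
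$$\kappa=\frac{\Lambda}{\eta G}.$$

## 3 Algorithm and Main Result

LowAug has two phases. Both approximate proximal points, but with different subroutines.

**Search phase:** The first phase accepts large violations in order to find one multiplier with a small residual quickly. It takes proximal steps of geometrically decreasing size. Let $X=\{\lambda\ge0:\|\lambda\|\le3\Lambda\}$. The subroutine $\mathrm{Search}(x,\sigma,M)$ starts from $y_0=x$, iterates
$$y_{i+1}=\mathrm{Proj}_X\Big(y_i+\frac{x+\sigma r(y_i)-y_i}{i+2}\Big),$$
and returns $y_M$.

**Glide phase:** A multiplier with a small residual may still be far from every optimal one. The second phase covers this distance while keeping the residuals small on average. The subroutine $\mathrm{Glide}(x,n,N)$ sets $\sigma=n^2\eta$ and $\tau=1/(2n)$. It starts from $w_0=x$ and $z_0=x+\sigma r(x)$, iterates
$$\begin{aligned}
y_i&=(1-\tau)w_i+\tau z_i,& q_i&=r(y_i)-(z_i-x)/\sigma,\\
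w_{i+1}&=y_i+\eta q_i,& z_{i+1}&=z_i+\tau\sigma q_i,
\end{aligned}$$
and returns $z_N$. It uses $N+1$ episodes, with multipliers $x,y_0,\dots,y_{N-1}$.

> **Algorithm 1: LowAug** (stopped after $K$ episodes)
>
> Set $x=0$ and $\epsilon=G\max\{K^{-1/3},\kappa^{-2/7}\}$.
>
> *Phase 1: Search*
>
> 1. Set $J=\lceil\log_2(4\Lambda/(\eta\epsilon))\rceil$ and $M=\lceil64J^2G^2/\epsilon^2\rceil$.
> 2. For $t=1,\dots,J$, set $x\leftarrow\mathrm{Search}(x,2^{2-t}\Lambda/\epsilon,M)$.
> 3. If $K\le\kappa^{6/7}$, use the multiplier $x$ in all remaining episodes.
>
> *Phase 2: Glide.* Repeat the following stage.
>
> 4. Set $n=\lceil(12\Lambda/(\eta\epsilon))^{1/3}\rceil$ and $N=\lceil4n\ln(12n^3)\rceil$.
> 5. Perform $x\leftarrow\mathrm{Glide}(x,n,N)$ a total of $n$ times, and then halve $\epsilon$.

Our main result consists of the next two theorems.

**Theorem 1 (Upper bound).** Under Assumption 1, if $\kappa\ge1$, LowAug satisfies
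$$\frac{\mathcal R(K;c)}{\Lambda}+\mathcal R_2(K;d)\le C\,G\min\{K^{2/3},\kappa^{4/7}\}\log^3(2\kappa),$$
where $C$ is an absolute constant.

**Theorem 2 (Lower bound).** Let $K\ge8$ and $\kappa\ge68$. For every deterministic method of weight $\eta$, there are a CMDP satisfying Assumption 1 and valid planner answers for which
$$\mathcal R_2(K;d)\ge\frac G{50}\min\{K^{2/3},\kappa^{4/7}\}.$$
The same holds with probability at least $1/2$ for every randomized method whose multipliers obey some norm bound that does not depend on $I$.

Fix $G,\Lambda$ and let $\eta=K^{-a}$ with $a>0$. Up to logarithms, the minimax strong regret is then $K^{\min\{2/3,\,4a/7\}}$. Every polynomially small weight gives $\tilde O(K^{2/3})$, and $\tilde O(\sqrt K)$ is possible exactly when $a\le7/8$.

**Comparison with existing updates:** Take one constraint and two actions with values $(0,G)$ and $(\Lambda G,0)$. Started at zero, the classical update plays the first action for $\lfloor\kappa\rfloor$ episodes, so its regret is at least $G\min\{K,\lfloor\kappa\rfloor\}$.

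For Nesterov's method applied to $F$, the analysis of Shi et al. (2022) gives $\sum_kk^2\|r(\lambda_k)\|^2=O(\Lambda^2/\eta^2)$. Charging $G$ for each of the first $\kappa^{2/3}$ episodes and applying Cauchy–Schwarz to the rest yields $O(G\kappa^{2/3})$.

| Multiplier update | $\mathcal R_2(K;d)/G$ for large $K$ | Weight for regret $\tilde O(\sqrt K)$, up to logarithms |
|---|---|---|
| Classical | $\Omega(\kappa)$ | $K^{-1/2}$ is necessary |
| Accelerated | $O(\kappa^{2/3})$ | $K^{-3/4}$ is sufficient |
| LowAug | $\tilde O(\kappa^{4/7})$ | $K^{-7/8}$ is sufficient |
| Any update | $\Omega(\kappa^{4/7})$ | $K^{-7/8}$ is necessary |

**Comparison with weak regret:** Both exponents improve once errors may cancel.

**Proposition 1.** Under Assumption 1, let $\kappa\ge1$ and $W=\min\{K^{1/2},\kappa^{1/3}\}$. Some method of weight $\eta$ satisfies
$$\sum_{k=1}^K(v_k-v^*)\le\tfrac12\Lambda GW,\qquad\Big\|\Big[\sum_{k=1}^Kg_k\Big]_+\Big\|\le3GW.$$

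**Unknown CMDPs:** Suppose now that the agent sees only sampled trajectories and costs. As in OptAug-CMDP, we solve (1) with optimistic costs, jointly over policies and plausible transitions. We refresh this model only when a visit count doubles, as in Jaksch et al. (2010), and restart the multiplier update at each refresh. Let $\mathcal N\le S$ be the largest support size of a transition distribution.

**Theorem 3.** Suppose that $\gamma>0$ is known and that some policy, possibly unknown, has slack $\gamma$ in every constraint. Let $\eta\le1/\gamma$ and
$$B=H\min\big\{I^{3/14}(\gamma\eta)^{-4/7},\ (\gamma\eta)^{-3/5}\big\}.$$
There is an algorithm that plays the solution of one optimistic problem (1) of weight $\eta$ per episode and, with probability at least $1-\delta$, achieves
$$\begin{aligned}
\mathcal R(K;c)&=\tilde O\big(\sqrt{\mathcal NSAH^4K}+S^2AH^3+SAH^2B/\gamma\big),\\
\mathcal R(K;d)&=\tilde O\big(\sqrt{\mathcal NSAH^4K}+S^2AH^3+SAHB\big).
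\end{aligned}$$

The first two terms are those of Müller et al. (2023). The last is $O(\sqrt K)$ for $\eta=K^{-7/8}$. For $\eta=K^{-5/6}$, both regrets are $\tilde O(\sqrt K)$ with only logarithmic dependence on $I$.

## 4 Sketch of the Regret Analysis

By (3), Theorem 1 follows once we bound $\sum_k\|r(\lambda_k)\|$ and show that $\|\lambda_k\|=O(\Lambda)$. This section states the lemmas behind both bounds. Appendix B deduces the theorems from them, and Appendix C proves them.

### 4.1 Cost of the Search Phase

Search approximates $P_\sigma x$ to within $\zeta\sigma$ in $O(G^2/\zeta^2)$ episodes, whatever the values of $\sigma$ and $\eta$. The weight only determines how often $\sigma$ must be halved.

**Lemma 2.** Let $0<\epsilon\le G$ and $\eta\epsilon\le\Lambda$. Phase 1 uses $O(J^3G^2/\epsilon^2)$ episodes, all with multipliers in $X$. Its output satisfies $\|r(x)\|\le\epsilon$ and $\|x-\lambda^*\|\le2\Lambda$.

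### 4.2 Cost of the Glide Phase

An accelerated method can overshoot and produce residuals far above the one it started with. Glide starts with the momentum that would be correct if the residual stayed constant. As a result, its overshoot is controlled by the *decrease* of the residual over the proximal step.

**Lemma 3.** Let $n\ge2$, $\sigma=n^2\eta$ and $\hat x=P_\sigma x$. The iterates of $\mathrm{Glide}(x,n,N)$ satisfy
$$\sum_{i<N}\|r(y_i)-r(\hat x)\|^2\le4n^2\big(\|r(x)\|^2-\|r(\hat x)\|^2\big),\tag{4}$$
$$\|z_i-\hat x\|\le\sqrt2\,\sigma\|r(x)\|e^{-i/(4n)},\qquad\|y_i-\hat x\|\le10\sigma\|r(x)\|.\tag{5}$$

Along consecutive proximal steps, the right side of (4) telescopes. A stage lasts $\tilde O(n^2)$ episodes and has total squared overshoot $O(n^2\epsilon^2)$, so its average residual stays of order $\epsilon$.

**Lemma 4.** Suppose a stage starts at $x$ with $\|r(x)\|\le\epsilon$, $\|x-\lambda^*\|\le3\Lambda$ and $\eta\epsilon\le\Lambda$. Its output $x'$ satisfies
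$$\|r(x')\|\le\epsilon/2,\qquad\|x'-\lambda^*\|\le\|x-\lambda^*\|+\eta\epsilon/4.$$
All its multipliers have norm $O(\Lambda)$, and its residual norms sum to
$$O\Big(\epsilon^{1/3}(\Lambda/\eta)^{2/3}\log\frac{2\Lambda}{\eta\epsilon}\Big).$$

Up to logarithms, the two phases cost $G^3/\epsilon^2$ and $\epsilon^{1/3}(G\kappa)^{2/3}$. At $\epsilon=G\kappa^{-2/7}$, both equal $G\kappa^{4/7}$.

### 4.3 The Hard Instance

Fix an integer $n\ge2$ with $6n^{7/2}\le\kappa$, and put $m=n^3$. Split the constraints into $m$ blocks. Let $a_j\in\mathbb R^I$ be a unit vector supported on block $j$, with $\|[a_j]_+\|^2\ge1/2$. Set
$$\Omega=\Big\{\omega\in[0,1]^m:\sum_j\omega_j\le n\Big\},\qquad\beta=\frac{\Lambda G}{3n^5},\qquad b_j=\beta(2m-j),$$
$$v(\omega)=2\beta mn-\sum_jb_j\omega_j,\qquad g(\omega)=\frac G{\sqrt n}\sum_j\omega_ja_j.\tag{6}$$
Thus there are $m$ unsafe options with slowly decreasing rewards $b_j$, and a policy can use $n$ of them at a time.

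**Lemma 5.** The image of $\Omega$ under (6) is the value set of a feasible CMDP that satisfies Assumption 1.

Call option $j$ *unpriced* at $\lambda$ if
$$\frac G{\sqrt n}\,|\langle[\lambda]_+,a_j\rangle|\le\beta/4.$$
We will arrange that an option stays unpriced until the planner uses it or a later option. The method can therefore only uncover the options in order. The next lemma shows that it pays at least a fixed amount per option, however fast it proceeds.

**Lemma 6.** Let $0\le t\le m-n$, and suppose all options $j>t$ are unpriced at $\lambda$. Let $\omega$ solve (1) for this multiplier and any weight in $(0,\eta]$. Let $t+\Delta$ be the largest element of $\{t\}\cup\{j:\omega_j>0\}$. Then
$$\|[g(\omega)]_+\|\ge\frac G{5n}\max\{1,\Delta\}.$$

Within $m$ episodes, the method therefore pays $\Omega(Gm/n)=\Omega(Gn^2)$.

## 5 Conclusion

We determined, up to logarithms, the best dimension-free strong regret of augmented Lagrangian methods with a bounded penalty weight. A weight of $K^{-7/8}$ is necessary and sufficient for regret $\tilde O(\sqrt K)$, and reaching this threshold requires replacing the classical multiplier update.

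Three limitations remain. First, like other dimension-free oracle bounds, Theorem 2 uses many constraints, and it does not exclude better updates for small $I$. Second, it concerns the Euclidean violation. For the smaller quantity $\mathcal R(K;d)$ we prove only upper bounds. Third, we assume that (1) is solved exactly, and we make no claim about the total running time of an inexact planner.

# Appendix

## A Background

### A.1 The Smoothed Dual Function

*Proof of Lemma 1.* The function $\nu(u)=\min\{v:(v,g)\in\mathcal V,\ g\le u\}$, with $\min\emptyset=\infty$, is closed and convex, and $\nu(0)=v^*$. Define
$$F(\lambda)=v^*-\min_u\big\{\nu(u)+\langle\lambda,u\rangle+\tfrac\eta2\|u\|^2\big\}.$$
Up to a constant, this is the conjugate of an $\eta$-strongly convex function, evaluated at $-\lambda$. Hence $F$ is convex, its gradient is $1/\eta$-Lipschitz, and $-\nabla F(\lambda)$ is the unique minimizing $u$.

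For fixed $g$, the minimum of $\langle\lambda,u\rangle+\frac\eta2\|u\|^2$ over $u\ge g$ is attained at $u=\max\{g,-\lambda/\eta\}$. Its value is $(\|[\lambda+\eta g]_+\|^2-\|\lambda\|^2)/(2\eta)$. Every solution of (1) thus yields the minimizing $u$. This proves $r=-\nabla F$ and (2).

Taking $u=0$ shows that $F\ge0$. Assumption 1 gives $\nu(u)+\langle\lambda^*,u\rangle\ge v^*$, so $F(\lambda^*)=0$. The inequalities (3) follow from $g\le r(\lambda)$ and from (2) with $F\ge0$. Finally, $\lambda\ge0$ implies $|r_i(\lambda)|\le|g_i|$ for every $i$. ∎

### A.2 Proximal Point Preliminaries

**Lemma 7.** For every $x$ and $\sigma>0$:

(a) $P_\sigma$ is nonexpansive and fixes $\lambda^*$, and $x\mapsto r(P_\sigma x)$ is $1/\sigma$-Lipschitz.

(b) $\|r(P_\sigma x)\|\le\|r(x)\|$.

(c) $\|r(P_\sigma^Tx)\|\le\|x-\lambda^*\|/(T\sigma)$ for every integer $T\ge1$.

(d) If $x\ge0$, then $P_\sigma x\ge0$.

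*Proof.* Part (a) is the standard nonexpansiveness of $P_\sigma$ and $\mathrm{Id}-P_\sigma$. Put $\hat x=P_\sigma x$. Monotonicity of $\nabla F$ gives $\langle r(x)-r(\hat x),r(\hat x)\rangle\ge0$, which implies (b).

For (c), let $x_t=P_\sigma^tx$ and $\rho_t=\|r(x_t)\|$. Convexity gives $F(x_{t-1})-F(x_t)\ge\sigma\rho_t^2$, so by (b) we have $F(x_t)\ge(T-t)\sigma\rho_T^2$. Therefore
$$\|x_{t-1}-\lambda^*\|^2-\|x_t-\lambda^*\|^2\ge2\sigma F(x_t)+\sigma^2\rho_t^2\ge\big(2(T-t)+1\big)\sigma^2\rho_T^2.$$
Summing over $t\in[T]$ proves (c).

For (d), if $\hat x_i<0$, then $r_i(\hat x)\ge-\hat x_i/\eta>0$. This gives $\hat x_i=x_i+\sigma r_i(\hat x)>0$, a contradiction. ∎

## B Omitted Proofs for Section 3

### B.1 Upper Bound

*Proof of Theorem 1.* The initial $\epsilon$ satisfies $G\kappa^{-2/7}\le\epsilon\le G$. Hence $\eta\epsilon\le\Lambda$ and $J=O(\log(2\kappa))$. Every residual in Phase 1 has norm at most $G$. By Lemma 2, these norms sum to
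$$O(J^3G^3/\epsilon^2)=O\big(G\min\{K^{2/3},\kappa^{4/7}\}\log^3(2\kappa)\big).$$
If $K\le\kappa^{6/7}$, the remaining episodes add at most $K\epsilon=GK^{2/3}$.

Otherwise $\epsilon=G\kappa^{-2/7}$, and stage $\ell=0,1,\dots$ has parameter $2^{-\ell}\epsilon$. Lemma 4 applies to every stage by induction, since each one starts within $2\Lambda+\eta\epsilon/2\le3\Lambda$ of $\lambda^*$. The residual norms in Phase 2 sum to at most a constant times
$$\sum_{\ell\ge0}(2^{-\ell}\epsilon)^{1/3}(G\kappa)^{2/3}\big(\ell+\log(2\kappa)\big)=O\big(G\kappa^{4/7}\log(2\kappa)\big).$$
All multipliers have norm $O(\Lambda)$, so (3) completes the proof. ∎

This proof uses only that $\mathcal V$ is a feasible polytope satisfying Assumption 1. Its bound also holds if the run is interrupted early.

### B.2 Lower Bound

*Proof of Theorem 2.* Take $n=\lfloor\min\{K^{1/3},(\kappa/6)^{2/7}\}\rfloor\ge2$ in Section 4.3, so that $m\le K$. Let $t_k$ be the largest index used by the planner in episodes $1,\dots,k$, with $t_0=0$. Suppose that
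$$\text{for all }k\le m,\text{ every option }j>t_{k-1}\text{ is unpriced at }\lambda_k.\tag{7}$$
Apply Lemma 6 to all episodes $k\le m$ with $t_{k-1}\le m-n$. Either there are $m$ such episodes, or their advances $t_k-t_{k-1}$ sum to more than $m-n$. In both cases,
$$\mathcal R_2(K;d)\ge\frac{G(m-n)}{5n}\ge\frac{Gn^2}7\ge\frac G{50}\min\{K^{2/3},\kappa^{4/7}\}.$$
The last step uses $\lfloor y\rfloor\ge2y/3$ for $y\ge2$ and $6^{4/7}<3$. It remains to arrange (7).

*Deterministic methods.* Give each block $m+1$ coordinates. In episode $k\le m$, the vectors $a_j$ with $j\le t_{k-1}$ are already fixed. For every other $j$, tentatively choose a unit vector $a_j$ on block $j$ that is orthogonal to $[\lambda_1]_+,\dots,[\lambda_k]_+$. Change its sign if necessary so that $\|[a_j]_+\|^2\ge1/2$. Answer with a minimizer $\omega$ for this instance, and fix all $a_j$ with $j\le t_k$. After episode $m$, fix the remaining vectors.

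We check that each answer is valid for the final instance. Vectors changed after episode $k$ have $\omega_j=0$, so $(v(\omega),g(\omega))$ is unchanged. For such $j$, the partial derivative of the objective in (1) with respect to $\omega_j$ is
$$-b_j+\frac G{\sqrt n}\langle[\lambda_k]_+,a_j\rangle=-b_j,$$
both before and after the change. The other partial derivatives are also unchanged. By convexity, $\omega$ is still a minimizer. Thus (7) holds on the final instance.

*Randomized methods.* Suppose that $\|\lambda_k\|\le R$ always. Each multiplier then has at most $Q=16G^2R^2/(n\beta^2)$ entries above $\beta\sqrt n/(4G)$. Give each block more than $2m^2Q$ coordinates. Let the $a_j$ be independent, uniformly random coordinate vectors of their blocks. The planner returns the minimizer $\omega$ of least norm.

Fix $j$, and run the method with the same random seed against a planner restricted to options $1,\dots,j-1$. This run is independent of $a_j$. So with probability at least $1-1/(2m)$, option $j$ is unpriced at each of its first $m$ multipliers.

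A least-norm minimizer supported on $[j-1]$ is also the least-norm minimizer of the restricted problem. Hence the two runs have the same $\lambda_k$ whenever $t_{k-1}<j$. A union bound over $j$ gives (7) with probability at least $1/2$. Averaging yields a fixed instance with the same guarantee. ∎

### B.3 Weak Regret

*Proof of Proposition 1.* Let $a=\Lambda/(GW)$ and $x_0=z_1=0$. With $r_k=r(\lambda_k)$, use
$$\lambda_k=\frac{(k-1)x_{k-1}+z_k}k,\qquad x_k=\lambda_k+\eta r_k,\qquad z_{k+1}=[z_k+ar_k]_+.$$
All three sequences are nonnegative, so $\|r_k\|\le G$. Smoothness gives $F(x_k)\le F(\lambda_k)-\frac\eta2\|r_k\|^2$. Convexity gives
$$(k-1)\big(F(\lambda_k)-F(x_{k-1})\big)\le\langle r_k,\lambda_k-z_k\rangle.$$
Combining these with (2),
$$kF(x_k)-(k-1)F(x_{k-1})\le v^*-v_k-\langle r_k,z_k\rangle-\tfrac{k\eta}2\|r_k\|^2.$$
We also have $\|z_{k+1}\|^2\le\|z_k\|^2+2a\langle r_k,z_k\rangle+a^2\|r_k\|^2$. Summing over $k$ yields
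$$\sum_k(v_k-v^*)+\frac{\|z_{K+1}\|^2}{2a}\le\frac{G^2}2\sum_k[a-k\eta]_+\le\frac{aG^2}2\min\Big\{K,\frac\kappa W\Big\}\le\frac{\Lambda GW}2.\tag{8}$$
This proves the first claim.

Next, $\sum_kg_k\le\sum_kr_k\le z_{K+1}/a$. Assumption 1 therefore gives $\sum_k(v_k-v^*)\ge-\Lambda\|z_{K+1}\|/a$. Substituting into (8), we get $\|z_{K+1}\|^2-2\Lambda\|z_{K+1}\|\le\Lambda^2$. Hence $\|z_{K+1}\|\le3\Lambda$, and the second claim follows. ∎

### B.4 Unknown CMDPs

We use the optimistic costs $\tilde c_k,\tilde d_{i,k}$ and transition sets $B_k^p$ of Müller et al. (2023). Let $n_k(s,a,h)$ be the larger of $1$ and the number of visits to $(s,a,h)$ before episode $k$. Their Lemmas 2 and 10 and the proof of their Lemma 3, which build on Efroni et al. (2020), give the following for any sequence of played policies. With probability at least $1-\delta$:

1. For all $k$, we have $\tilde c_k\le c$, $\tilde d_{i,k}\le d_i$ and $p\in B_k^p$. The cost errors are $\tilde O(n_k^{-1/2})$, and every kernel in $B_k^p$ has entrywise error $\tilde O(\sqrt{p/n_k}+1/n_k)$.
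2. For $l\in\{c,d_1,\dots,d_I\}$, any costs $\tilde l_k$ and kernels $\tilde p_k$ with errors of these orders satisfy
$$\sum_{k=1}^K\big|V^{\pi_k}(l,p)-V^{\pi_k}(\tilde l_k,\tilde p_k)\big|=\tilde O\big(\sqrt{\mathcal NSAH^4K}+S^2AH^3\big).\tag{9}$$

We clip the optimistic costs at zero, which preserves both statements.

*Proof of Theorem 3.* Work on the event above. Start a new epoch whenever some $n_k(s,a,h)$ reaches twice its value at the start of the current epoch. There are at most $1+SAH\log_2K$ epochs. Freezing the model within each epoch changes the error bounds by at most a factor of two, so (9) still applies.

Within an epoch, let $\tilde{\mathcal V}$ be the set of optimistic value pairs, over all policies and all plausible kernels. It is a linear image of the extended occupancy polytope (Müller et al., 2023, Appendix B.1), and hence a polytope. By optimism, its constrained optimum is at most $v^*$, and it contains a point with slack $\gamma$. Its objective values lie in $[0,H]$. So it satisfies Assumption 1 with $G=H\sqrt I$ and $\Lambda=H/\gamma\ge1$.

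Each true regret is at most (9) plus the sum over epochs of the corresponding regret on $\tilde{\mathcal V}$. It thus suffices to achieve constraint regret $\tilde O(B)$ and objective regret $\tilde O(\Lambda B)$ in each epoch.

If the first term attains the minimum defining $B$, then $\kappa=1/(\gamma\eta\sqrt I)\ge1$. We restart LowAug in each epoch and apply Theorem 1, noting that $G\kappa^{4/7}=HI^{3/14}(\gamma\eta)^{-4/7}$.

Otherwise, put $\epsilon=H(\gamma\eta)^{1/5}$, so that $\eta\epsilon\le\Lambda$. Replace Phase 1 by one call to $\mathrm{Glide}(0,n,N)$ with
$$n=\big\lceil\sqrt{2\Lambda/(\eta\epsilon)}\big\rceil,\qquad N=\lceil4n\ln(3n^2G/\epsilon)\rceil.$$
By Lemma 7(c), $\|r(P_\sigma0)\|\le\epsilon/2$. By (5), the output $x$ is within $\eta\epsilon/2$ of $P_\sigma0$. Hence $\|r(x)\|\le\epsilon$ and $\|x-\lambda^*\|\le2\Lambda$.

This call takes $\tilde O((\gamma\eta)^{-3/5})$ episodes, each adding at most $H$ to $\mathcal R(K;c)$ and to $\mathcal R(K;d)$. Now run Phase 2. As in Appendix B.1, its residual norms sum to
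$$\tilde O\big(\epsilon^{1/3}(\Lambda/\eta)^{2/3}\big)=\tilde O\big(H(\gamma\eta)^{-3/5}\big).$$
Applying (3) finishes the proof. ∎

## C Omitted Proofs for Section 4

### C.1 Search Phase

*Proof of Lemma 2.* First consider one call $\mathrm{Search}(x,\sigma,M)$ in which both $x$ and $\hat x=P_\sigma x$ lie in $X$. Since $\|r\|\le G$ on $X$, induction gives $\|y_i-x\|\le\sigma G$.

The map $y\mapsto y-x-\sigma r(y)$ is $1$-strongly monotone, vanishes at $\hat x$, and has norm at most $2\sigma G$ at each $y_i$. Hence
$$\|y_{i+1}-\hat x\|^2\le\Big(1-\frac2{i+2}\Big)\|y_i-\hat x\|^2+\frac{4\sigma^2G^2}{(i+2)^2}.$$
Starting from $\|x-\hat x\|\le\sigma G$, induction gives $\|y_i-\hat x\|^2\le4\sigma^2G^2/(i+2)$. The output is therefore within $\zeta\sigma$ of $\hat x$, where $\zeta=\epsilon/(4J)$.

Now let $\sigma_t=2^{2-t}\Lambda/\epsilon$ and $x_0=0$. Let $x_t$ be the output of call $t$, and put $\hat x_t=P_{\sigma_t}x_{t-1}$. We claim that
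$$\|x_t-\lambda^*\|\le\Lambda+\zeta\sum_{t'\le t}\sigma_{t'}\le2\Lambda.$$
If this holds for $t-1$, then Lemma 7(a,d) shows that $\hat x_t\in X$. The estimate for one call then applies and gives the claim for $t$.

By Lemma 7(c), $\|r(\hat x_1)\|\le\epsilon/2$. By parts (a) and (b),
$$\|r(\hat x_{t+1})\|\le\|r(P_{\sigma_{t+1}}\hat x_t)\|+\frac{\zeta\sigma_t}{\sigma_{t+1}}\le\|r(\hat x_t)\|+2\zeta.$$
Finally, $\sigma_J\le\eta$, so
$$\|r(x_J)\|\le\|r(\hat x_J)\|+\zeta\le\epsilon/2+2J\zeta=\epsilon.\qquad∎$$

### C.2 Glide Phase

*Proof of Lemma 3.* Write $\hat r=r(\hat x)$ and
$$\Phi(y)=F(y)-F(\hat x)+\langle\hat r,y-\hat x\rangle.$$
This function is convex, $1/\eta$-smooth and nonnegative, with $\Phi(\hat x)=0$. Put
$$e_i=\nabla\Phi(y_i)=\hat r-r(y_i),\qquad u_i=(z_i-\hat x)/\sigma.$$
Since $\hat x=x+\sigma\hat r$, we have $q_i=-(e_i+u_i)$ and $u_{i+1}=(1-\tau)u_i-\tau e_i$.

Let $\mu=\sigma/(2(1-\tau))\in[\sigma/2,\sigma]$. Smoothness, convexity and expanding a square give, respectively,
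$$\begin{aligned}
\Phi(w_{i+1})&\le\Phi(y_i)+\tfrac\eta2\big(\|u_i\|^2-\|e_i\|^2\big),\\
\Phi(y_i)&\le(1-\tau)\Phi(w_i)+\tau\sigma\langle e_i,u_i\rangle,\\
\mu\|u_{i+1}\|^2&=\mu(1-\tau)^2\|u_i\|^2-\tau\sigma\langle e_i,u_i\rangle+\mu\tau^2\|e_i\|^2.
\end{aligned}$$
Because $\eta=4\tau^2\sigma$ and $\tau\le1/4$, we have $\eta/2\le\tau(1-\tau)\mu$ and $\mu\tau^2\le\eta/4$. Adding the three lines shows that $E_i=\Phi(w_i)+\mu\|u_i\|^2$ satisfies
$$E_{i+1}\le(1-\tau)E_i-\tfrac\eta4\|e_i\|^2.\tag{10}$$

The initialization gives $u_0=r(x)-\hat r$. By convexity,
$$0\le\Phi(x)\le\langle\nabla\Phi(x),x-\hat x\rangle=\sigma\langle u_0,\hat r\rangle.$$
Consequently,
$$E_0\le\sigma\big(2\langle u_0,\hat r\rangle+\|u_0\|^2\big)=\sigma\big(\|r(x)\|^2-\|\hat r\|^2\big).$$
Summing (10) proves (4). Iterating (10) and using $\|z_i-\hat x\|^2\le2\sigma E_i$ proves the first part of (5).

For the second part, the updates imply $w_{i+1}=(1-\tau)w_i+\tau(4z_{i+1}-3z_i)$. Also $\|w_0-\hat x\|\le\sigma\|r(x)\|$. By induction, all $w_i$, and hence all $y_i$, lie within $7\sqrt2\,\sigma\|r(x)\|\le10\sigma\|r(x)\|$ of $\hat x$. ∎

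*Proof of Lemma 4.* Let $x_0=x$, and let $x_1,\dots,x_n=x'$ be the outputs of the calls to Glide. We show by induction that
$$\|x_t-P_\sigma^tx\|\le\frac{t\eta\epsilon}{4n}.\tag{11}$$
If (11) holds for $t$, then Lemma 7(b) and the Lipschitz continuity of $r$ give $\|r(x_t)\|\le2\epsilon$. By (5) and the choice of $N$,
$$\|x_{t+1}-P_\sigma x_t\|\le\frac{2\sqrt2\,n^2\eta\epsilon}{12n^3}\le\frac{\eta\epsilon}{4n}.\tag{12}$$
Nonexpansiveness of $P_\sigma$ then gives (11) for $t+1$.

Lemma 7(c) gives $\|r(P_\sigma^nx)\|\le3\Lambda/(n^3\eta)\le\epsilon/4$. Together with (11) and Lemma 7(a), this proves both claims about $x'$. Since $\sigma\epsilon\le n^3\eta\epsilon=O(\Lambda)$, the bounds (5) and (11) show that all multipliers have norm $O(\Lambda)$.

It remains to sum the residuals. Let $D_t=\|r(x_t)\|^2-\|r(P_\sigma x_t)\|^2\ge0$. By (12),
$$D_t\le4\epsilon\Big(\|r(x_t)\|-\|r(x_{t+1})\|+\frac\epsilon{4n}\Big),$$
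so $\sum_{t<n}D_t\le5\epsilon^2$. By (4) and Cauchy–Schwarz, the residual norms in the call started at $x_t$ sum to at most $2(N+1)\epsilon+2n\sqrt{ND_t}$. A second use of Cauchy–Schwarz bounds the whole stage by
$$2n(N+1)\epsilon+2n\epsilon\sqrt{5nN}=O(n^2\epsilon\log n).$$
Substituting the value of $n$ proves the lemma. ∎

### C.3 The Hard Instance

*Proof of Lemma 5.* Choose an integer $H\ge\max\{2G,2\beta mn\}$. At the initial state, provide one action for each vertex $\omega$ of $\Omega$, leading to its own absorbing state. That action and every later step have objective cost $v(\omega)/H$ and constraint costs $(g(\omega)+G\mathbf 1)/H$. Set $\alpha=G\mathbf 1$.

Since $\|g(\omega)\|^2=G^2\|\omega\|^2/n\le G^2$, all costs lie in $[0,1]$. The value set is the image of $\Omega$.

The $a_j$ have disjoint supports and each has a positive entry, so only $\omega=0$ is feasible. Define
$$\lambda^*=\frac{\sqrt n}G\sum_jb_j\frac{[a_j]_+}{\|[a_j]_+\|^2}.$$
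Then $v(\omega)+\langle\lambda^*,g(\omega)\rangle=v(0)=v^*$ for all $\omega$. Moreover,
$$\|\lambda^*\|^2\le\frac{2n}{G^2}\,m\,(2\beta m)^2=\frac89\Lambda^2.\qquad∎$$

*Proof of Lemma 6.* Let $\eta'\le\eta$ be the weight, and let $\lambda^{(j)}$ be the restriction of $\lambda$ to block $j$. The objective in (1) is a constant plus $\sum_j(\psi_j(\omega_j)-b_j\omega_j)$, where
$$\psi_j(y)=\frac1{2\eta'}\Big\|\Big[\lambda^{(j)}+\frac{\eta'Gy}{\sqrt n}a_j\Big]_+\Big\|^2.$$
The derivative $\psi_j'$ is nondecreasing, and its Lipschitz constant is at most
$$\frac{\eta G^2}n=\frac{3\beta n^4}\kappa\le\frac{\beta\sqrt n}2.$$
For an unpriced option, $|\psi_j'(0)|\le\beta/4$. Thus
$$-\frac\beta4\le\psi_j'(y)\le\frac\beta4+\frac{\beta\sqrt n}2\,y\qquad(j>t,\ 0\le y\le1).\tag{13}$$
The optimality conditions on $\Omega$ provide $\theta\ge0$, with $\theta=0$ if $\sum_j\omega_j<n$, such that
$$\omega_j<1\ \Rightarrow\ \psi_j'(\omega_j)\ge b_j-\theta,\qquad\omega_j>0\ \Rightarrow\ \psi_j'(\omega_j)\le b_j-\theta.\tag{14}$$

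*Every episode has a cost.* Suppose that $\sum_j\omega_j<n$, so $\theta=0$. For $j>t$, (13) gives $\psi_j'<\beta m\le b_j$ on $[0,1]$, and (14) forces $\omega_j=1$. There are at least $n$ such indices, a contradiction. Hence $\sum_j\omega_j=n$, and
$$\|\omega\|\ge n/\sqrt m=1/\sqrt n.$$

*Every advance has a cost.* Let $\Delta\ge2$ and $t'=t+\Delta$. Since $\omega_{t'}>0$, (13) and (14) give $b_{t'}-\theta\ge-\beta/4$. For $1\le i<\Delta$, it follows that $b_{t'-i}-\theta\ge\beta(i-\frac14)$. Applying (13) and (14) again,
$$\omega_{t'-i}\ge\min\{1,i/\sqrt n\}.$$
There are $\lfloor\Delta/2\rfloor\ge\Delta/3$ integers $i$ with $\Delta/2\le i<\Delta$.

- If $\Delta\le2\sqrt n$, any one of them gives $\|\omega\|\ge\Delta/(2\sqrt n)$.
- If $\Delta>2\sqrt n$, all of them have $\omega_{t'-i}=1$. Then $\Delta/3\le n$, and $\|\omega\|\ge\sqrt{\Delta/3}\ge\Delta/(3\sqrt n)$.

In all cases, $\|\omega\|\ge\max\{1,\Delta\}/(3\sqrt n)$. Since the $a_j$ have disjoint supports and $\|[a_j]_+\|^2\ge1/2$,
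$$\|[g(\omega)]_+\|\ge\frac{G\|\omega\|}{\sqrt{2n}}\ge\frac G{5n}\max\{1,\Delta\}.\qquad∎$$
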